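# The Price of a Single Prior in Universal Batch Learning with Log-Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—At a fixed sample size, the optimal batch learner under log-loss is a mixture over the model class, with a prior tuned to that size. We ask what is lost when one prior on the class must serve all sample sizes $t\le N$ and compete with an arbitrary learner at every model. For i.i.d. data from a closed class on a finite alphabet, we show that every nonincreasing, model-dependent regret bound attained by some learner is attained by a single prior, up to a factor $L$ in the regret, a factor $L$ in the sample size and an additive $L/t$, where $L=\exp(O(\sqrt{\log N}))$. Conversely, there are finite classes, on alphabets that grow with $N$, for which every prior on the class needs $L=\exp(\Omega(\sqrt{\log N}))$. The worst-case price is thus smaller than every power of $N$ and larger than every power of $\log N$. If the mixture is judged in squared Hellinger distance, or if likelihood ratios are bounded, the factors become constants, the additive term is $O(\log t/t)$ for each model, and the prior need not depend on $N$.**

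## I. Introduction

A batch learner observes a training set and assigns a probability to one new outcome. Fogel and Feder [1] showed that under log-loss the min-max batch learner is a Bayesian mixture over the model class. Its prior maximizes a conditional mutual information, and therefore depends on the size of the training set. When one more example arrives, the prior has to be replaced. A Bayesian learner, in contrast, chooses a prior once and then only conditions on data.

Fogel and Feder also ask how the model class should be chosen. A natural answer is to take a large class and require a smaller regret at its simpler members. The guarantee to be met then depends on both the model and the sample size. This leads to the question studied here: can one prior reproduce every such guarantee that any learner attains?

### A. Previous Results

For one sample size the answer is positive, provided that limits of mixtures are allowed. This is Wald's complete class theorem [2]. The regret-capacity theorems of [1], [3], [4] also concern a fixed sample size. For smooth parametric classes, fixed priors are known to be asymptotically min-max, both on-line [5] and in the batch setting [6].

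The closest general result is due to Ryabko [7]. For any class on a finite alphabet and any sequential predictor, he constructs one prior whose *cumulative* regret exceeds that of the predictor by at most $8\log t+O(\log\log t)$, for every model and every $t$. Cumulative bounds control an average of the Bayesian predictions over time [8], [9]. They give little control over the prediction made from the whole training set, which is the batch learner of [1].

In Bayesian statistics, rates of posterior contraction are usually derived from prior mass and entropy conditions [10], [11]. The general constructions of rate-optimal priors in [12], [13] depend on the sample size.

### B. Main Contributions

We consider closed classes on finite alphabets, priors supported on the class, and regret bounds that do not increase with the sample size. Let $L^*(N)$ be the worst-case factor that one prior loses over the sample sizes $t\le N$, in the sense of (2) below. Our main result is

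$$\log L^*(N)=\Theta\big(\sqrt{\log N}\big).$$

The upper bound needs no regularity condition and does not depend on the size of the class or of the alphabet. Its prior may depend on $N$. The lower bound holds for every prior on an explicit finite class, whose alphabet grows with $N$.

We also show that this loss requires unbounded likelihood ratios. For any dominated class, a prior that does not depend on $N$ matches any learner in squared Hellinger distance, up to constant factors and a logarithmic term divided by $t$.

### C. Paper Outline

Section II defines the problem. Sections III and IV prove the upper and lower bounds. Section V treats Hellinger distance and bounded likelihood ratios. Section VI compares the results with earlier ones, and Section VII lists open questions.

## II. Formal Problem Definition

### A. Learning without Data Features

Let $\Theta$ be a closed set of distributions $p_\theta$ on a finite alphabet $\mathcal Y$, and let $Y_1,Y_2,\dots$ be i.i.d. according to $p_\theta$. Logarithms are natural, and $c,C$ denote positive universal constants that may change between occurrences.

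A learner maps each training set $y^s$ to a distribution $g(\cdot|y^s)$. A *profile* is a function $\rho_s(\theta)$, nonincreasing in $s\ge1$, such that some learner satisfies

$$E_\theta D\big(p_\theta\|g(\cdot|Y^s)\big)\le\rho_s(\theta)\quad\text{for all }\theta,s. \tag{1}$$

A prior $w$ on $\Theta$ defines $p_w(y^t)=\int p_\theta(y^t)\,w(d\theta)$ and the prediction $q_t(y)=p_w(Y^t,y)/p_w(Y^t)$. Its batch regret is

$$R_t(\theta,w)=E_\theta D(p_\theta\|q_t).$$

We set $R_t=\infty$ if $p_w(y^t)=0<p_\theta(y^t)$ for some $y^t$. Here $t$ counts only the training examples.

We say that $w$ *$L$-matches $\rho$ up to $N$* if

$$R_t(\theta,w)\le L\Big(\rho_{\lfloor t/L\rfloor}(\theta)+\frac1t\Big)\quad\text{for all }\theta\in\Theta,\ L\le t\le N. \tag{2}$$

The price $L^*(N)$ is the infimum of all $L\ge1$ such that, for every $\mathcal Y$, $\Theta$ and $\rho$, some prior on $\Theta$ satisfies (2).

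### B. Learning with Data Features

Suppose that features are drawn i.i.d. from a given distribution $p(x)$ on a finite set. We may then regard $(x,y)$ as the outcome, with distribution $p(x)p_\theta(y|x)$. Every mixture predicts the feature correctly, so $R_t$ is the conditional regret of [1, Section V-A]. Our upper bounds therefore cover this setting, with a prior that may depend on $p(x)$.

### C. Standard Tools

Let $H^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le1$. Then $H$ is a metric, $H^2$ is convex in each argument, and $2H^2\le D$. For any distributions $p,q,g$ and any $r\ge3$,

$$D(p\|q)\le(4r+8)H^2(p,q)+D(p\|g)+\sum_yp(y)\Big(\log\frac{g(y)}{q(y)}-r+1\Big)_+. \tag{3}$$

To verify this, write $D$ as a sum of the nonnegative terms $\varphi(p,q)=p\log(p/q)-p+q$. If $p\le e^3q$, then $\log z\le z-1$ with $z=\sqrt{p/q}$ gives $\varphi\le10(\sqrt p-\sqrt q)^2$. Otherwise $p\le2(\sqrt p-\sqrt q)^2$ and $\varphi\le rp+p(\log(p/q)-r)_+$. Now split $\log(p/q)=\log(p/g)+\log(g/q)$ and use $p(\log(p/g)-1)_+\le\varphi(p,g)$.

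We also use three known results.

*Averaging* [8], [9]. Let distributions $f_k$ have prior weights $\pi_k$. The average of the $n+1$ Bayesian predictions along $n$ samples from $p$ has expected divergence from $p$ at most
$$\inf_k\Big[D(p\|f_k)+\frac{\log(1/\pi_k)}{n+1}\Big].$$

*The KKM lemma* [14]. Let $F_\theta$, $\theta\in S$, be closed subsets of the simplex of priors on a finite set $S$. If every $w$ lies in $F_\theta$ for some $\theta$ with $w(\theta)>0$, then $\bigcap_\theta F_\theta\ne\emptyset$.

*The DKW inequality* [15]. The empirical distribution function of $M$ i.i.d. real variables is uniformly within $\epsilon$ of the true one, except with probability at most $2e^{-2M\epsilon^2}$.

## III. Matching Any Learner with One Prior

**Theorem 1.** *For every $N\ge2$, every closed class $\Theta$ on a finite alphabet and every profile $\rho$, some prior on $\Theta$ $L$-matches $\rho$ up to $N$, with $L=\exp(C\sqrt{\log N})$.*

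By the KKM lemma, it suffices to show that every prior serves at least one of its own models at all sample sizes. Levin's neutral measure [16] rests on a reduction of the same kind.

A model is served badly when the posterior confuses it with harder models. The difficulty is that the meaning of "harder" changes with the sample size. We construct one potential that increases under every such confusion.

*Proof.* Set
$$K=\big\lceil\sqrt{\log_4N}\,\big\rceil,\qquad \delta=\frac1{8(K+1)},\qquad\eta=\frac{16^{-K}}{12},\qquad t_j=4^{Kj}\quad(0\le j\le K).$$
Thus $t_K\ge N$. Let $g_j$ be the output of the learner in (1) on the first $t_j$ samples.

*Step 1: an observable description of the learner.* Let $Z_i=H(g_i,g_{i+1})$ for $i<K$, and let $Z_K=H(g_K,p_\theta)$. Define

$$x_i(\theta)=\min\big\{x\ge4^{-K}:P_\theta(Z_i^{2/K}>x)\le\delta(1+x)\big\},\qquad z_j(\theta)=\max_{i\ge j}x_i(\theta).$$

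These numbers lie in $[4^{-K},1]$. For $i\ge j$ we have $E_\theta Z_i^2\le2\rho_{t_j}(\theta)$, so Markov's inequality gives

$$z_j(\theta)^K\le\frac1N+\frac{2\rho_{t_j}(\theta)}\delta. \tag{4}$$

The triangle inequality and a union bound give

$$P_\theta\big(H(p_\theta,g_j)>(K+1)z_j(\theta)^{K/2}\big)\le2\delta(K+1)=\tfrac14. \tag{5}$$

A uniform change of at most $\delta\eta$ in the distribution function of $Z_i^{2/K}$ changes $x_i$ by at most $\eta$. For $i<j$, the variable $Z_i$ is computed from $t_j$ samples without knowledge of $\theta$. By the DKW inequality, $M$ disjoint blocks of $t_j$ samples therefore yield estimates $\hat x_i$, $i<j$, with

$$P_\theta\big(|\hat x_i-x_i(\theta)|>\eta\big)\le\beta:=2e^{-2M\delta^2\eta^2}. \tag{6}$$

*Step 2: the potential.* Let $\Phi(\theta)=\sum_{j=0}^K4^{-j}z_j(\theta)\in[0,4/3]$. We claim that, for any $j$,

$$z_j(\theta')\ge2z_j(\theta)\ \text{ and }\ |x_i(\theta')-x_i(\theta)|\le3\eta\ \ \forall i<j\quad\Longrightarrow\quad\Phi(\theta')\ge\Phi(\theta)+4\eta. \tag{7}$$

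Indeed, term $j$ gains at least $4^{-j}z_j(\theta)$. The later terms together lose at most a third of this, because $z_i(\theta)\le z_j(\theta)$ for $i>j$. Each earlier $z_i$ drops by at most $3\eta$, so the earlier terms together lose at most $4\eta$. The net gain is at least $\frac23\,16^{-K}-4\eta=4\eta$.

*Step 3: choosing a cell.* Divide $(0,1]^{K+1}$ into $n_0=\eta^{-(K+1)}$ cubes of side $\eta$. Let $V(\theta)$ be the set of models whose vector $(x_0,\dots,x_K)$ lies in the same cube as that of $\theta$. Put

$$\zeta=\frac1{8N^2},\qquad A=\frac{\log(n_0/\zeta)}{4\eta},\qquad M=\Big\lceil\frac{2A}{\delta^2\eta^2}\Big\rceil.$$

Both $A$ and $M$ are at most $e^{CK}$.

Let $w$ be any finitely supported prior. Choose $\theta^*$ in its support to maximize $e^{A\Phi(\theta)}w(V(\theta))$. Write $V=V(\theta^*)$, $v=w(\cdot|V)$ and $U=\{\theta:\Phi(\theta)\ge\Phi(\theta^*)+4\eta\}$. Comparing $V$ first with the heaviest cell, and then with each cell that meets $U$ in the support of $w$, gives

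$$w(V)\ge\frac{e^{-4A/3}}{n_0}\ge e^{-2A},\qquad w(U)\le n_0e^{-4\eta A}w(V)=\zeta w(V). \tag{8}$$

Our choice of $M$ also gives $(K+1)\beta\le e^{-3A}\le\zeta w(V)$.

*Step 4: the mixture is accurate on the cell.* Let $P_w$ and $P_v$ denote the joint laws of the model and the data under the two priors. Note that $P_v\le P_w/w(V)$.

Fix $M\le t\le N$, and let $j$ be the largest index with $Mt_j\le t$. Then $t_j>t/(4^KM)$. Split the first $Mt_j$ samples into $M$ blocks, and put $\epsilon=(K+1)(2z_j(\theta^*))^{K/2}$. Define:

- $\mathcal E$, the event that $|\hat x_i-x_i(\theta^*)|\le2\eta$ for all $i<j$;
- $\mathcal C$, the set of models that are within distance $\epsilon$, in $H$, of the learner's output on more than half of the blocks.

Any two members of $\mathcal C$ share such a block, so $\mathcal C$ has diameter at most $2\epsilon$.

If $z_j(\theta)\le2z_j(\theta^*)$, then (5) and Hoeffding's inequality give $P_\theta(\theta\notin\mathcal C)\le e^{-M/8}\le\beta$. If instead $z_j(\theta)>2z_j(\theta^*)$ and $\theta\notin U$, then by (7) some $x_i(\theta)$ with $i<j$ differs from $x_i(\theta^*)$ by more than $3\eta$. In that case $P_\theta(\mathcal E)\le\beta$ by (6). Hence

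$$E_w\big[1_{\mathcal E}\,w(\mathcal C^c|Y^t)\big]=P_w(\mathcal E,\ \theta\notin\mathcal C)\le w(U)+\beta\le2\zeta w(V).$$

For $\theta\in V$ we have $z_j(\theta)\le z_j(\theta^*)+\eta\le2z_j(\theta^*)$. Thus $\mathcal E$ occurs and $\theta\in\mathcal C$, except with $P_\theta$-probability at most $(K+1)\beta\le\zeta$. When $\theta\in\mathcal C$, convexity gives $H^2(p_\theta,q_t)\le4\epsilon^2+w(\mathcal C^c|Y^t)$. It follows that

$$E_v\big(H^2(p_\theta,q_t)-4\epsilon^2\big)_+\le3\zeta. \tag{9}$$

Next, $E_w[p_\theta(y)|Y^t]=q_t(y)$ and $(\log z-3A)_+\le e^{-3A}z$. Therefore

$$E_v\sum_yp_\theta(y)\Big(\log\frac{g_j(y)}{q_t(y)}-3A\Big)_+\le\frac{e^{-3A}}{w(V)}\le\zeta. \tag{10}$$

*Step 5: one model for all sample sizes.* Sum (9) and (10) over $M\le t\le N$. The total is at most $1/(2N)$. So, for a set of $\theta$ of $v$-mass at least $1/2$, all the corresponding expectations under $P_\theta$ are at most $1/N$.

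Let $\kappa=e^{-2A}/(4|\mathcal Y|^N)$. By Markov's inequality and a union bound, the condition

$$p_w(y^N)\ge\kappa\,p_\theta(y^N)\quad\text{for all }y^N \tag{11}$$

fails on a set of $v$-mass at most $1/4$. Hence some $\theta\in V$ with $w(\theta)>0$ has both properties. For this model, (3) with $r=3A+1$ and $g=g_j$ gives

$$R_t(\theta,w)\le(12A+12)\Big(4\epsilon^2+\frac1N\Big)+\rho_{t_j}(\theta)+\frac1N.$$

Since $z_j(\theta^*)\le2z_j(\theta)$, we have $\epsilon^2\le(K+1)^24^Kz_j(\theta)^K$. By (4), this $\theta$ satisfies the inequality in (2) for all $L\le t\le N$, with $L=e^{CK}\ge4^KM$.

*Step 6: one prior for all models.* Let $F_\theta$ be the set of priors on $\Theta$ that satisfy (11), and satisfy the inequality in (2) at $\theta$ for all $L\le t\le N$. Under (11), the predictions on $P_\theta$-possible training sets are continuous in $w$, so $R_t(\theta,\cdot)$ is lower semicontinuous. Thus $F_\theta$ is weakly closed.

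By Step 5 and the KKM lemma, any finitely many of the sets $F_\theta$ intersect. The set of priors on $\Theta$ is compact, so all of them intersect. □

## IV. A Class on Which Every Prior Pays

**Theorem 2.** *For every sufficiently large $N$ there are a finite class $\Theta$, on a finite alphabet depending on $N$, and a profile $\rho$, such that no prior on $\Theta$ $L$-matches $\rho$ up to $N$ with $L\le\exp(c\sqrt{\log N})$.*

The class consists of groups of models arranged in a cycle. Along at least $L^3$ consecutive steps, condition (2) forces the log-weight of a group to be smaller than that of the previous group by at least one. The remaining $O(\log^2L)$ steps lead back to the start, and each allows the log-weight to recover by only $O(L^2\log L)$. This is impossible. A counter fits the whole cycle into sample sizes $\exp(O(\log^2L))$.

*Proof.* Condition (2) weakens as $L$ grows, so it suffices to treat one value of $L$. Let $k$ be a large integer and put
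$$L=2^k,\qquad K=3k,\qquad\Lambda=L^5,\qquad T=\Lambda^{2K+3}.$$

### A. The Counter

Define lists of pairs by $S_0=\emptyset$ and
$$S_h=\big(S_{h-1},\ (h,0),\ S_{h-1},\ (h,1)\big).$$
Let $(h_i,a_i)$, $1\le i\le m$, be the list $S_K$ followed by $(K+1,0)$. Its length is $m=2^{K+1}-1\ge L^3$. Put

$$t_i=TL^{2(K+1-h_i)},\qquad b_i=\Lambda^{2h_i+a_i},\qquad t_0=t_1.$$

The largest time is $t_1=2^{k(36k+15)}$. We take the largest $k$ with $t_1\le N$, so that $L\ge\exp(c\sqrt{\log N})$.

Let $i^*$ be the last index before $i$ with $h_{i^*}>h_i$, or $0$ if there is none. Then

$$t_{i-1}\le L^2t_i,\qquad\sum_{i=0}^m\frac1{t_i}\le\frac2T,\qquad\sum_{i^*<l<i}b_l\le\frac{4b_i}\Lambda. \tag{12}$$

The first bound holds because heights rise by at most one at each step. The second holds because $S_K$ has $2^{K+1-h}$ entries of height $h$. For the third, regard the list as the beginning of $S_{K+1}$. The entries between $i^*$ and $i$ belong to the same copy of $S_{h_i}$ as entry $i$. Their exponents $2h+a$ are smaller than that of entry $i$, and at most $2^n$ of them have exponent smaller by $n$.

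Let $B_0=\sum_ib_i$, so that $B_0\le2b_m\le T$. Put $B_{j+1}=\lceil B_j/2\rceil$, stopping at $B_J=1$. Then $J=O(k^2)$.

Finally, consider $f(t)=\sum_{i=1}^mb_i(1-t/t_i)$. It satisfies $f(T)\ge0$ and $f(2T)\le-b_m/2$, and its slope lies in $[-1,0)$. We can therefore fix an integer $\tau\in[T,2T]$ with

$$-(K+3)\le f(\tau)\le-(K+2). \tag{13}$$

### B. The Class and the Learner

Take a rooted tree with levels $0,\dots,m$, in which each node of level $i-1$ has $2^{b_i}$ children. A node counts as its own ancestor and descendant. For $1\le j\le J$, take a further set of $2^{B_j}$ elements, called *cloud* $j$. The $2^{B_0}$ leaves of the tree are called cloud $0$. The class $\Theta$ consists of the nodes and the members of clouds $1,\dots,J$.

An outcome is a vector of bits, independent under every model. There are four kinds.

- Each node $v$ of level $i\ge1$ has a *mask* bit. It is $0$ under the descendants of $v$. Under all other models it is Bernoulli with parameter $d_i=1-2^{-b_i/t_i}\ge b_i/(2t_i)$.
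- Each member of cloud $j\ge1$ has a mask bit. It is $0$ under that member. Under all other models it is Bernoulli with parameter $d'_j=1-2^{-B_j/\tau}\ge B_j/(2\tau)$.
- Each node $v$ of level $i\ge0$ has a *flag* bit. It is Bernoulli$(1/t_i)$ under the descendants of $v$, and $0$ otherwise.
- For $0\le j\le J$, *cloud flag* $j$ is Bernoulli$(1/\tau)$ under clouds $j$ and $j+1$, and $0$ otherwise. There is no cloud $J+1$.

A bit *appears* if it equals $1$ somewhere in the training set.

Let $u$ be the prior that picks uniformly one of the $m+1+J\le2^{K+2}$ levels and additional clouds, and then a uniform member of it.

Given $s$ samples, the learner examines the first $\lfloor s/2\rfloor$. It lets $\Gamma$ be the set of descendants of the deepest node whose flag appears there, or $\Gamma=\Theta$ if there is none. It then applies averaging, with prior $u(\cdot|\Gamma)$, to the remaining samples. The true model always belongs to $\Gamma$, and $\Gamma$ shrinks as $s$ grows. Hence

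$$\rho_s(\theta)=\frac2s\,E_\theta\log\frac{u(\Gamma)}{u(\theta)}$$

is a profile.

Suppose that $w$ $L$-matches this profile up to $N$. After mixing $w$ with a small multiple of $u$, we may assume that it has full support and satisfies (2) with the right side doubled.

Let $v$ be a node of level $i-1$, and let $s=\lfloor t_i/L\rfloor$. If $i^*\ge1$, then $t_{i^*}\le t_i/L^2$. So the learner misses the flag of the level-$i^*$ ancestor of $v$ with probability at most $e^{-L/4}$. By (12), also when $i^*=0$,

$$E_v\log\frac{u(\Gamma)}{u(v)}\le K+2+\frac{4b_i}\Lambda+B_0e^{-L/4}\le\frac{6b_i}\Lambda.$$

For $\theta$ in cloud $j$, this expectation is at most $K+2+B_j$ for every $s$. Thus (2) implies

$$R_{t_i}(v,w)\le\frac{CL^2b_i}{\Lambda t_i}\quad(v\text{ in level }i-1),\qquad R_\tau(\theta,w)\le\frac{CKL^2B_j}\tau\quad(\theta\text{ in cloud }j). \tag{14}$$

### C. The Cycle of Inequalities

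Let
$$\psi(x)=\log(1+e^x)-\frac{e^x}{1+e^x}.$$
This function is positive, increasing and convex, and $\psi(x)\ge x-1$.

Suppose that a bit is Bernoulli$(d)$ under $\theta$, and is $0$ under every other model of positive posterior mass. Suppose also that one of those models has at least $e^x$ times the posterior mass of $\theta$. Then $q_t$ gives the bit probability at most $d/(1+e^x)$. By data processing,

$$D(p_\theta\|q_t)\ge\varphi\Big(d,\frac d{1+e^x}\Big)=d\,\psi(x). \tag{15}$$

Define the *log-weight* of a set $S$ of models as the average of $\log(|S|\,w(\theta))$ over $\theta\in S$. Let $G_i$ be the log-weight of level $i$ and $G'_j$ that of cloud $j$. In particular $G'_0=G_m$.

*Down the tree.* Draw $t_i$ samples from a node $v$ of level $i-1$. Consider the event that the flag of $v$ appears and that exactly one child $v'$ of $v$ has a mask that does not appear.

By (12), the flag appears with probability at least $1/(2L^2)$. Each of the $2^{b_i}$ masks is absent independently with probability $2^{-b_i}$. The event therefore has probability at least $1/(2eL^2)$, and conditionally on it $v'$ is uniform among the children.

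On this event the posterior is supported on $v$ and the descendants of $v'$. The likelihood ratio of $v'$ to $v$ is at least $2^{b_i}/16$. Indeed, the mask of $v'$ contributes $2^{b_i}$, and each of its at most two additional flags contributes at least $1/4$.

Apply (15) to the mask of $v'$, and average over $v$ and $v'$. By Jensen's inequality and (14),

$$\frac1{2eL^2}\cdot\frac{b_i}{2t_i}\cdot\psi(G_i-G_{i-1}-\log16)\le\frac{CL^2b_i}{\Lambda t_i}.$$

The value of $\psi$ here is at most $C/L$. For large $L$ this forces $G_i\le G_{i-1}-1$. Summing over $i$ gives

$$G'_0=G_m\le G_0-L^3. \tag{16}$$

*Through the clouds.* Draw $\tau$ samples from a member $\theta$ of cloud $j<J$. Consider the event that:

1. cloud flag $j$ appears, and no other flag appears;
2. every other member of cloud $j$ is excluded by a mask;
3. exactly one member $\theta'$ of cloud $j+1$ has a mask that does not appear.

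These three conditions are independent. The first has probability at least $c$, where for $j=0$ we use (12) and $\tau\le2T$. The third has probability at least $1/e$, and so does the second when $j\ge1$.

For the second condition with $j=0$, count the other leaves by the first level $i$ at which their path differs from that of $\theta$. The expected number that are not excluded is at most

$$\sum_{i=1}^m2^{\sum_{l\ge i}b_l(1-\tau/t_l)}\le m\,2^{f(\tau)}\le\tfrac12.$$

Here we used (13), and the fact that $\tau<t_l$ for $l<m$. So in all cases the event has probability at least $c$, and conditionally on it $\theta'$ is uniform in its cloud.

On this event the posterior is supported on $\theta$ and $\theta'$. In the likelihood ratio of $\theta'$ to $\theta$, the mask of $\theta'$ contributes $2^{B_{j+1}}$. The masks that vanish under $\theta$ contribute at least $2^{-B_j-K-3}$, where for $j=0$ we use (13). The flags contribute at least $1/4$.

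Apply (15) to the mask of $\theta'$, and average as before. By (14),

$$\frac{c\,B_{j+1}}\tau\,\psi\big(G'_{j+1}-G'_j-K-5\big)\le\frac{CKL^2B_j}\tau.$$

Since $B_j\le2B_{j+1}$ and $\psi(x)\ge x-1$,

$$G'_{j+1}\le G'_j+CKL^2. \tag{17}$$

*Back to the root.* Draw $\tau$ samples from one of the two members $\theta$ of cloud $J$. With probability at least $1/32$, no flag appears and the other member is excluded. On this event the likelihood ratio of the root to $\theta$ is at least $1/8$. Moreover, $\theta$ is the only remaining model under which cloud flag $J$ can appear. Applying (15) to this flag, averaging and using (14), we get

$$G_0\le G'_J+CKL^2. \tag{18}$$

Adding (16), (17) for all $j<J$, and (18) gives $L^3\le C(J+1)KL^2\le Ck^3L^2$. This is false for large $k$. □

Theorems 1 and 2 together give $\log L^*(N)=\Theta(\sqrt{\log N})$.

The examples can also be combined. Place them on disjoint alphabets, so that one sample identifies the example. This gives one countable class on a countable alphabet, and one profile, for which every prior violates the inequality in (2) with $L=\exp(c\sqrt{\log t})$ at infinitely many $t$.

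## V. An Alternative Formulation

Inequalities (17) and (18) rely on the unboundedness of the log-loss. We now show that the price disappears when the mixture is judged in Hellinger distance.

In this section the outcome space is any measurable space. The class $\Theta$ is any set of densities with respect to a probability measure $\mu$, and the learner outputs such densities. Write $d_\theta=D(p_\theta\|\mu)$. On a finite alphabet with uniform $\mu$, we have $d_\theta\le\log|\mathcal Y|$.

**Theorem 3.** *For every such class and every profile $\rho$, there is a prior $w$ on countably many members of $\Theta$ such that, for all $\theta$ and all $t\ge3$ for which the right side is finite,*

$$E_\theta\int H^2(p_\theta,p_{\theta'})\,w(d\theta'|Y^t)\le3\rho_{\lfloor t/3\rfloor}(\theta)+\frac{C\log\big(t(1+d_\theta)\big)}t. \tag{19}$$

*The same bound holds for $E_\theta H^2(p_\theta,q_t)$. If $p_\theta\le Bp_{\theta'}$ for all $\theta,\theta'\in\Theta$, then $R_t(\theta,w)$ is at most $20+4\log B$ times the right side of (19).*

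The proof uses two known ideas. The first is Ryabko's greedy covering [7], in the form of the next lemma. The second is that a prior with summable square roots controls the posterior, which goes back to Barron and Cover [17] and Walker [18]. We iterate the covering and square its weights. The regret accumulated early in the sample then cancels.

**Lemma 1.** *Let $F\ge0$ be a function of $y^t$ with integral at most $1$. There are countably many models $\theta_\lambda$, with weights $a_\lambda$ of total at most $1$, such that for every $\theta$ and every integer $n\ge2$ the following holds with $P_\theta$-probability at least $1-5/n$. If $F(Y^t)\ge e^{-n}p_\theta(Y^t)$, then some $\lambda$ satisfies*

$$p_{\theta_\lambda}(Y^t)\ge\frac{p_\theta(Y^t)}e,\qquad a_\lambda\ge\frac c{n^6}\,\frac{F(Y^t)}{p_\theta(Y^t)}.$$

*Proof.* For each integer $k$, let $T_{\theta,k}=\{e^{k-1}F<p_\theta\le e^kF\}$. Choose $\theta_{k,1},\theta_{k,2},\dots$ successively, so that each set $T_{\theta_{k,l},k}$ covers at least half of the supremum of the new $F$-mass that such a set could cover. After $l$ steps, the uncovered part of every $T_{\theta,k}$ has $F$-mass at most $2/l$, and hence $P_\theta$-mass at most $2e^k/l$. Give $\theta_{k,l}$ the weight $c/\big((1+k^2)\,l\log^2(l+1)\big)$.

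Except with probability $1/n$, we have $p_\theta(Y^t)\ge F(Y^t)/n$. Only the at most $2n$ values $-\log n\le k\le n$ then matter. For each of them, the first $\lceil n^2e^k\rceil$ sets cover $T_{\theta,k}$ up to $P_\theta$-mass $2/n^2$. A model whose set covers $Y^t$ in this way has both required properties. □

*Proof of Theorem 3.* We build generations $r=1,2,\dots$ of weighted models, where generation $r$ has total weight at most $2^{-r}$. Let $f_0\equiv1$, and let $f_r=\sum a_\lambda p_{\theta_\lambda}$, summed over generation $r$.

To form generation $r+1$, apply Lemma 1 for every $t\ge3$ to

$$F_{r,t}(y^t)=2^rf_r(y^s)\prod_{i=s+1}^tg(y_i|y^s),\qquad s=\lfloor t/3\rfloor,$$

and multiply the resulting weights by $2^{-r-1}t^{-2}$. Put $f=\sum_{r\ge0}f_r$. The prior is

$$w\propto\sum_\lambda a_\lambda^2\,\delta_{\theta_\lambda},$$

summed over all generations.

Fix $\theta$ and $t$. Since $F_{0,t}(Y^t)>0$ almost surely, Lemma 1 with $n\to\infty$ shows that the posterior is almost surely defined. In proving (19) we may assume $\rho_s(\theta)\le1$. Put $\nu=t(1+d_\theta)$.

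Split the sample into blocks $Y_{(1)},Y_{(2)},Y_{(3)}$ of sizes $s$, $s$ and $s'=t-2s\ge t/3$. For $b=1,2$, let

$$\Delta_b=\sum_{i\notin\text{block }b}\log\frac{p_\theta(Y_i)}{g(Y_i|Y_{(b)})}.$$

The negative part of a log-likelihood ratio has mean at most $1$. Thus $E_\theta(\Delta_b)_+\le t\rho_s(\theta)+1$.

Let $r_0=\lceil4\nu^2\rceil$ and $n=t(r_0+1)$. By Markov's inequality, except with probability $C/t$,

$$\log p_\theta(Y_{(1)})\le\nu^2,\qquad\Delta_1\le2\nu^2,\qquad\sum_{r>r_0}f_r(Y_{(1)})\le t\,2^{-r_0}p_\theta(Y_{(1)})\le1.$$

Except with a further probability $5/t$, the conclusion of Lemma 1 holds for all $F_{r,t}$ with $r\le r_0$.

Choose $r\le r_0$ to maximize $f_r(Y_{(1)})$. Then $f_r(Y_{(1)})\ge1$ and $f(Y_{(1)})\le(r_0+2)f_r(Y_{(1)})$. In particular $F_{r,t}(Y^t)\ge e^{-n}p_\theta(Y^t)$. So some model in generation $r+1$ satisfies

$$p_{\theta_\lambda}(Y^t)\ge\frac{p_\theta(Y^t)}e,\qquad a_\lambda\ge\nu^{-C}e^{-\Delta_1}\frac{f(Y_{(1)})}{p_\theta(Y_{(1)})}.$$

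Exchanging the first two blocks gives the same statement for $Y_{(2)}$. Take the heavier of the two models obtained, and write $W=f(Y_{(1)})f(Y_{(2)})p_\theta(Y_{(3)})$. Except with probability $C/t$,

$$\sum_\lambda a_\lambda^2\,p_{\theta_\lambda}(Y^t)\ge\nu^{-C}e^{-\Delta_1-\Delta_2}\,W. \tag{20}$$

Now let $H_\lambda=H(p_\theta,p_{\theta_\lambda})$ and $\xi_\lambda=a_\lambda^2\,p_{\theta_\lambda}(Y^t)\,e^{2s'H_\lambda^2}/W$. The square root of the likelihood ratio on the third block has mean $(1-H_\lambda^2)^{s'}\le e^{-s'H_\lambda^2}$. By the Cauchy–Schwarz inequality,

$$E_\theta\Big[\sum_\lambda\sqrt{\xi_\lambda}\ \Big|\ Y_{(1)},Y_{(2)}\Big]\le\sum_\lambda\sqrt{\frac{a_\lambda p_{\theta_\lambda}(Y_{(1)})}{f(Y_{(1)})}\cdot\frac{a_\lambda p_{\theta_\lambda}(Y_{(2)})}{f(Y_{(2)})}}\le1.$$

Hence $\sum_\lambda\xi_\lambda\le t^2$, except with probability $1/t$. Combining this with (20) and applying Jensen's inequality to the posterior, we get

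$$2s'\int H^2(p_\theta,p_{\theta'})\,w(d\theta'|Y^t)\le\Delta_1+\Delta_2+C\log\nu,$$

except with probability $C/t$. Since $H^2\le1$, taking expectations proves (19).

The bound for $q_t$ follows by convexity. If likelihood ratios are at most $B$, then $q_t\ge p_\theta/B$. The last claim follows from (3), which also holds for densities, with $g=p_\theta$ and $r=3+\log B$. □

## VI. Comparison to Previous Results

### A. On-Line Prediction

Ryabko's theorem [7] matches the cumulative regret of any predictor up to an additive logarithmic term. Theorem 1 is a counterpart for the regret of a single prediction. Theorem 2 shows that no such counterpart, uniform over finite alphabets, can have constant or polylogarithmic factors.

The bound of [1] has the form of a cumulative redundancy divided by the sample size. The right sides of (2) and (19) involve the competing learner at a single sample size. They therefore remain informative when its regret is large for a long time and then drops.

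### B. Choosing the Model Class

Let $\Theta_1,\Theta_2,\dots$ be subclasses of a closed class on a finite alphabet, and let $R_s^*(\Theta_k)$ be their min-max regrets with $s$ training examples. Train their min-max learners on half of the data, and apply averaging on the other half with weights $1/(k(k+1))$. This gives the profile

$$\rho_s(\theta)=\inf_{k:\,\theta\in\Theta_k}\Big[R^*_{\lfloor s/2\rfloor}(\Theta_k)+\frac{2\log(k(k+1))}s\Big].$$

By Theorem 1, one prior serves all of these classes at all sample sizes up to $N$, in the sense of (2) with $L=N^{o(1)}$. By Theorem 3, one prior serves all of them at all sample sizes in Hellinger distance, in the sense of (19). No prior mass or entropy condition of the kind used in [10], [11] is needed.

## VII. Conclusions and Future Research Directions

For closed classes on finite alphabets, one prior can reproduce any learner's profile up to sample size $N$ at a worst-case price $\exp(\Theta(\sqrt{\log N}))$. In Hellinger distance, or under bounded likelihood ratios, constant factors and a logarithmic term divided by $t$ suffice.

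Several questions remain. We have not determined the constant in the exponent. The prior of Theorem 1 depends on $N$, and we do not know whether one prior can satisfy (2) for all $t$ with $L=\exp(C\sqrt{\log t})$. The lower bound uses very large alphabets and concerns priors supported on the class, so the price for binary outcomes with data features is open. Finally, Theorems 1 and 3 establish the existence of good priors without giving an efficient way to compute them.
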